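# The Price of Self-Selection: Accuracy, Review Burden and Delay in Systems of Peer-Reviewed Venues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venues draw on what authors know about their papers by letting authors choose where to submit. Zhang, Yu, Schoenebeck and Kempe showed that a single conference can separate good papers from bad ones in this way, while rejecting many papers that it later accepts. We ask whether any design can obtain the sorting without the rejections. Each author has one paper and maximizes its expected discounted prestige. We allow any number of venues with arbitrary rules.

Let $D$ be the squared error of prestige as a measure of quality, $L$ a quality-weighted loss from delay, and $R$ the expected number of reviews per paper. For smooth quality and review noise densities, and authors who observe quality exactly or with additive noise, we prove
$$D+L\ \ge\ \frac{\kappa^2}{J+IR}.$$
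Here $\kappa$ is the fraction of good papers, and $J$ and $I$ are the Fisher informations of the prior and of one review. A system without delay thus obeys the same bound as a statistician who never hears from the authors. If authors know their quality and can always resubmit as new, the bound holds asymptotically with $L$ replaced by $(1-\eta)L$, where $\eta$ is the discount factor.

For Gaussian reviews and authors who know their quality, both bounds are tight along the whole frontier as $R\to\infty$. The constructions use a continuum of prestige levels and, for the first bound, embargoes on rejected papers. In the same setting, memoryless single-track venues with a common panel size have $D+L=\Omega(1/\sqrt{R\log R})$ when each author stays with one venue.

## 1 Introduction

A scientific community uses its venues to record how good its papers are. Readers and hiring committees consult this record, so authors care where their work appears. The record has two sources of information. One is reviews, which are noisy and costly. The other is the authors, who reveal something about a paper when they decide where to send it.

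Zhang et al. (2023) showed how strong the second source can be. In their model, a conference commits to an acceptance policy, and its prestige depends on the average quality of its papers. Authors may resubmit after a rejection. If authors know their papers' qualities, one noisy review per submission suffices to publish exactly the good papers. The conference does, however, reject many papers that it eventually accepts. Zhang et al. call this the *resubmission paradox*, and they show that lowering the acceptance threshold does not remove it.

This leaves open whether a more thorough redesign would. A community could add tiers, ask authors to grade their own work, share reviews among venues, or review adaptively. Zhang et al. name systems of many venues as a direction for future work. We study all of these designs together and ask three questions.

- Can any system use the authors' knowledge to improve the record without delaying papers?
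- If delay is needed, how much accuracy does a unit of delay buy?
- Which systems achieve the best tradeoff, and how close are conventional conferences to it?

### 1.1 Summary of Results

We track one quantity for each stakeholder. The *review burden* $R$ is the expected number of reviews per paper. The *record error* $D$ is twice the loss in conference quality, integrated over all quality bars. The *delay loss* $L$ is the fraction of a paper's value lost to discounting, weighted by its squared merit. Section 2 gives the definitions and our smoothness assumption.

*A Limit for All Systems.* Theorem 1 shows that $D+L\ge\kappa^2/(J+IR)$ whenever authors best-respond and observe quality exactly or with independent additive noise. The right side is the classical van Trees bound for estimation from reviews alone. Honest, perfectly informed authors would allow $D=L=R=0$. With strategic authors, each unit by which $D$ falls below the classical bound costs a unit of delay.

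*Resubmission Raises the Price.* Call a system *open* if a rejected paper can always start over as a new paper. For noiseless authors, Theorem 2 shows that a unit of delay in an open system buys asymptotically at most $1-\eta$ units of accuracy. This gives a lower bound on the number of rejections.

*Optimal Tradeoffs.* For noiseless authors and Gaussian reviews of variance $\sigma^2$, Theorem 3 constructs equilibria that match both bounds, for every division of the loss between $D$ and $L$. Proposition 2 shows that conventional systems, built from single-track venues with a common panel size, fall far short. For fixed $\eta$ and $R\to\infty$, the picture is as follows.

| Systems | Best tradeoff |
|---|---|
| All | $D+L=(1+o(1))\,\kappa^2\sigma^2/R$ |
| Open, or memoryless | $D+(1-\eta)L=(1+o(1))\,\kappa^2\sigma^2/R$ |
| Conventional | $D+L=\Omega(1/\sqrt{R\log R})$ (lower bound only) |

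### 1.2 Related Work

The closest work is Zhang et al. (2023). We take from it the authors' preferences, endogenous prestige, the outside option and the review burden.

The idea that delays and other costs support self-selection appears in Leslie (2005), Cotton (2013), Azar (2015) and Tiokhin et al. (2021). Bergstrom and Gross (2025) study its interaction with reviewer workload. Systems of several venues are analyzed by Farhi et al. (2013), by Wang et al. (2025), and by Fourie (2026), who examines how fees move congestion between tiers. These papers study specified institutions. We know of no earlier quantitative bound relating accuracy, reviews and delay over all systems.

Another line of work elicits information from the evaluated party. Su (2021) obtains truthful rankings from authors with several papers, an option that is absent with one paper. Bates et al. (2022) design menus of tests that deter agents whose products fall below a single bar.

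Our tools are classical. The Cauchy–Schwarz step in our lower bound is that of Van Trees (1968); see Gill and Levit (1995), and Wolfowitz (1947) for sequential sampling. That argument requires an estimator that depends on the parameter only through the data, which fails when the author knows the parameter. We show that the author's incentive constraint can replace this requirement. Writing such a constraint in terms of a likelihood score is familiar from Holmström (1979).

One of our constructions is a separating equilibrium in the sense of Spence (1973); Daley and Green (2014) study signaling combined with noisy grades. It uses a two-barrier sequential test of the kind studied by Wald (1947) and Berk (1975).

## 2 Model

### 2.1 Paper Qualities and Signals

Each author has one paper, whose quality $Q\in\mathbb R$ has density $p$. A review is $s_i=Q+\text{noise}$, where the noise terms are i.i.d. with density $f$ and independent of $Q$.

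The author observes the signal $Q+e$. The error $e$ has an arbitrary distribution and is independent of $Q$ and the review noise. Authors are *noiseless* if $e=0$. Reviews are *Gaussian* if $f$ is the $\mathcal N(0,\sigma^2)$ density.

We assume the following throughout.

**Assumption 1.** The densities $p$ and $f$ are positive and twice continuously differentiable, with $(\log p)''\ge -C$ and $(\log f)''\ge -C$ for some $C\ge0$. The quantities $\mathbb E[Q^2]$, $J=\int (p')^2/p$ and $I=\int (f')^2/f$ are finite.

Gaussian and logistic densities qualify. For Gaussian reviews, $I=1/\sigma^2$. We write $\kappa=\Pr[Q>0]$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

### 2.2 Publication Systems

A *publication system* operates in rounds $t=1,2,\dots$. In each round the author acts, for example by choosing a venue, sending messages or taking the outside option. The system may solicit any number of reviews, one at a time. The paper is then either *placed*, which ends the game, or *rejected* into the next round. Desk rejections and forced waits count as rejections.

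The rules may be randomized and may depend on the whole transcript. They have no other access to $Q$ or $e$. The transcript includes a public lottery number $\xi$, which is permanently attached to the paper and independent of $Q$, $e$ and the review noise. We use $\xi$ only to divide papers between two systems.

A placed paper receives a public *label*, such as a venue or a track, with prestige $V\ge1$. One label is the outside option, with $V=1$. A venue may release a paper to the outside option within the round. Let $T$ be the round of placement and $N$ the total number of reviews. If the paper is never placed, set $T=\infty$ and $V=1$.

**Definition 1.** A system is *open* if, after every rejection, the author may start over in the next round with her paper treated as new. It is *memoryless* if the author freely chooses a venue or the outside option in each round, and venues use no information from earlier rounds.

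Memoryless systems are open. So are systems in which authors may, but need not, carry their reviews forward.

### 2.3 Author Utility and Decisions

Authors have discount factor $\eta\in(0,1)$, and we write $\delta=1-\eta$. An author's payoff is
$$X=\eta^{T-1}V.$$
Her strategy may depend on her signal and on everything she has observed. It is a *best response* if, for every signal, it maximizes her expected payoff with the prestige of each label held fixed.

An *equilibrium* is a best response under which $V=1+\mathbb E[Q\mid\text{label}]$ for the labels other than the outside option. Our constructions are equilibria. Our lower bounds require only a best response, so they hold however the venues arrive at their rules.

### 2.4 Review Burden and Tradeoffs

Define a paper's *merit* as $v=v(Q)=1+Q^+$. This is its prestige under perfect sorting, in which negative-quality papers take the outside option. The review burden, delay loss and record error are
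$$R=\mathbb E[N],\qquad L=\mathbb E\big[v^2(1-\eta^{T-1})\big],\qquad D=\mathbb E\big[(V-1-Q)^2-(Q^-)^2\big].$$
The term subtracted in $D$ is the error forced by $V\ge1$. Expanding gives
$$D=\mathbb E[(V-v)^2]+2\,\mathbb E[(V-1)Q^-]\ \ge\ \mathbb E[(V-v)^2].\tag{1}$$

To interpret $D$, consider a reader who wants the papers of quality above $\theta\ge0$ and selects those with $V-1>\theta$. Her utility is $\mathbb E[(Q-\theta)\mathbf 1\{V-1>\theta\}]$. For $\theta=0$, this is the conference quality of Zhang et al. Integrating her shortfall over all bars gives
$$\int_0^\infty\Big(\mathbb E[(Q-\theta)^+]-\mathbb E\big[(Q-\theta)\mathbf 1\{V-1>\theta\}\big]\Big)\,d\theta=\frac D2 .$$

The weight $v^2$ puts $L$ in the same units as $D$. If discounting is viewed as the risk that a paper becomes obsolete and earns nothing, then $L$ is the resulting squared error.

## 3 Noisy Authors: A Limit for All Systems

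**Theorem 1.** *For every publication system, every distribution of the author's error $e$, and every best response,*
$$D+L\ \ge\ \frac{\kappa^2}{J+IR}.$$

Intuitively, an accurate and prompt system gives each author a payoff close to her merit. She can always behave as if her paper were slightly better, and only the reviews can expose her. Her payoff must therefore respond to the reviews, and so it inherits their noise. That noise reaches her either as wrong prestige or as delay.

To formalize this, suppose $R<\infty$. For $h>0$, define
$$\Gamma_h=\prod_{i=1}^N\frac{f(s_i-Q+h)}{f(s_i-Q)},\qquad \Lambda_h=\frac{p(Q-h)}{p(Q)}\,\Gamma_h,$$
$$S=-\sum_{i=1}^N\frac{f'(s_i-Q)}{f(s_i-Q)},\qquad \Psi=\frac{p'(Q)}{p(Q)}+S .$$

**Lemma 1.** *Fix a system and a strategy with $R<\infty$.*

*(a) Let $Z\ge0$ be a function of the transcript. Then $\mathbb E[Z\Gamma_h\mid Q=q,e,\xi]$ is at most the expectation of $Z$, given $\xi$, when a paper of quality $q-h$ follows the strategy for signal $q+e$.*

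*(b) We have $\mathbb E[S\mid Q]=0$, $\mathbb E[\Psi^2]=J+IR$ and $\mathbb E[v\Psi]=-\kappa$.*

*(c) Let $Y\ge0$ be square integrable, with $\liminf_{h\downarrow0}\mathbb E[Y(\Lambda_h-1)]/h\le c$. Then*
$$\mathbb E[(Y-v)\Psi]\ge\kappa-c\qquad\text{and}\qquad \mathbb E[(Y-v)^2]\ge\frac{((\kappa-c)^+)^2}{J+IR}.$$

The proof is in Appendix A.1.

*Proof of Theorem 1.* We may assume that $R$ and $D$ are finite. Let $d=\eta^{T-1}$. Since $X-v=d(V-v)+(1-d)(-v)$, convexity gives $(X-v)^2\le d(V-v)^2+(1-d)v^2$. By (1),
$$\mathbb E[(X-v)^2]\le D+L.\tag{2}$$
In particular, $X$ is square integrable.

Consider the deviation in which the author acts as if her signal were higher by $h$. Apply Lemma 1(a) with $Z=X$, integrate against $p(q-h)\,dq$, and average over $e$ and $\xi$. This shows that the deviation earns at least $\mathbb E[X\Lambda_h]$. It is not profitable, so
$$\mathbb E[X\Lambda_h]\le \mathbb E[X].\tag{3}$$
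Lemma 1(c) with $Y=X$ and $c=0$, together with (2), proves the theorem. ∎

In a fully Gaussian variant, the bound is exact at every integer review burden.

**Proposition 1.** *Let $Q$ be Gaussian with variance $\sigma_p^2$, and let reviews be Gaussian. Remove the outside option and allow $V$ to be any real number. If every paper is placed in round 1 and $N$ is bounded, then every best response satisfies*
$$\mathbb E[(V-1-Q)^2]\ \ge\ \frac1{\sigma_p^{-2}+R\sigma^{-2}} .$$
*For integer $R$, equality is attained by soliciting $R$ reviews, ignoring the author, and setting $V=1+\mathbb E[Q\mid\text{reviews}]$.*

The proof is in Appendix A.2. In this variant, no choice of venues or self-assessment scheme gains any accuracy from the authors, even if they know their qualities exactly.

## 4 Noiseless Authors: Resubmission and Optimal Tradeoffs

### 4.1 Open Systems and the Resubmission Paradox

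In an open system, a rejection costs the author at most one round. Rejections are then a weaker deterrent, and more delay is needed for the same accuracy.

**Theorem 2.** *Consider an open system with noiseless, best-responding authors. For every $\varepsilon\in(0,1)$,*
$$D+(\delta+2\varepsilon)L\ \ge\ \frac{1}{J+IR}\left(\Big(\kappa-\frac{D+2\varepsilon L}{\varepsilon^2}\Big)^{\!+}\right)^{\!2}.\tag{4}$$
*Consequently, if the review burden is at most $R$, where $R>1$, then*
$$D+(1-\eta)L\ \ge\ \big(1-cR^{-1/3}\big)\frac{\kappa^2}{IR},\tag{5}$$
*where $c$ depends only on $\kappa,J,I$ and $\eta$.*

The proof is in Appendix A.3. For authors whose expected payoff is not far below their merit, the option to start over improves (2) by a factor of about $\delta$ on the delay term. The remaining authors are rare, and we show that they cannot supply the missing incentives.

Since $1-\eta^{T-1}\le\delta(T-1)$, Theorem 2 also bounds the number $T-1$ of rejections.

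**Corollary 1.** *In the setting of (5), if $D\le(1-\alpha)\kappa^2/(IR)$, then*
$$\mathbb E\big[v^2(T-1)\big]\ \ge\ \frac{(\alpha-cR^{-1/3})\,\kappa^2}{(1-\eta)^2\,IR}.$$

### 4.2 Optimal Systems

**Theorem 3.** *Let authors be noiseless and reviews Gaussian. Fix $\eta\in(0,1)$ and $\alpha\in[0,1]$, and let $R\to\infty$.*

*(a) There is a memoryless system with an equilibrium of review burden at most $R$ in which*
$$D\le(1-\alpha+o(1))\frac{\kappa^2\sigma^2}{R},\qquad (1-\eta)L\le(\alpha+o(1))\frac{\kappa^2\sigma^2}{R}.$$

*(b) The same holds with $L$ in place of $(1-\eta)L$ for a system that imposes embargoes. An embargo bars a rejected paper from every label, including the outside option, for a fixed number of rounds.*

By Theorems 1 and 2, neither frontier can be improved. The proof, in Appendix A.4, divides the papers between two systems.

The first is a *graded venue*. It places every paper immediately, in a track determined by its reviews. It has $L=0$ and makes no use of the authors' knowledge.

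The second is a *ladder*, with one venue for each quality level above a small cutoff. Each venue screens out papers far below its level and runs a sequential test on the rest. We tune the test so that every author prefers the venue of her exact quality. The record error is only $O(R^{-3})$.

The ladder is an extreme case of the resubmission paradox. Every rejected paper exactly meets the standard of the venue that rejects it, and is later accepted there. Yet Theorem 2 shows that no open system with the same burden and accuracy has asymptotically less delay.

### 4.3 Conventional Systems

Call a memoryless system *conventional* if each venue has one label, solicits the same fixed number $m$ of reviews, and then accepts or rejects. As in Zhang et al., each author either takes the outside option immediately or stays with one venue until acceptance. The number of venues, their acceptance rules and $m$ are arbitrary.

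**Proposition 2.** *Let authors be noiseless and reviews Gaussian. There are $c,R_0>0$, depending only on $p,\sigma$ and $\eta$, with the following property. For $R\ge R_0$, every conventional system with best-responding authors and review burden at most $R$ has*
$$D+L\ \ge\ \frac{c}{\sqrt{R\log R}} .$$

The proof is in Appendix A.5. To reach a given small total loss, a conventional system thus needs nearly the square of the optimal number of reviews.

## 5 Discussion and Conclusion

### 5.1 Implications

The first point below holds under Assumption 1. The others concern noiseless authors, Gaussian reviews and large review budgets.

*Self-Selection.* A reform that removes all delay also returns the record to the statistical limit for reviews alone. Asking authors for more information does not change this limit.

*Discount Factor.* The merit-weighted number of rejections needed for a given gain in accuracy scales as $(1-\eta)^{-2}$ in open systems. A faster review cycle that halves $1-\eta$ quadruples this number and doubles the delay loss.

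*Institutional Memory.* Memory that authors can escape does not improve the leading-order tradeoff, because memoryless systems already attain the bound for open systems. Memory that they cannot escape can multiply the delay loss by $1-\eta$, and no smaller factor is possible.

*Tracks and Panels.* Adding conventional venues cannot produce a loss of order $1/R$. Either graded tracks or sequential reviewing can.

### 5.2 Limitations and Future Directions

*Small Budgets.* Theorem 1 and inequality (4) hold at every review burden, but Theorem 3 is asymptotic. Its systems use a continuum of labels and reject few submissions. The results therefore do not show that present rejection rates are necessary. We also do not prove that the constructed equilibria are unique.

*Noisy Authors.* Theorem 1 allows additive author noise, and the graded venue works for any author information. We have not determined the rest of the frontier for noisy authors.

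*Preferences and Objectives.* Our authors are risk neutral, have one paper and pay no fees. The error $D$ aggregates all quality bars, so we do not bound the loss at one particular bar. The exact linear frontiers also depend on the weight $v^2$ in $L$.

## A Additional Proofs

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### A.1 Proof of Lemma 1

Draw an infinite sequence of reviews in advance. Let $\omega$ collect $\xi$ and all coins of the system and the author. Given the signal and $\omega$, the first $n$ reviews determine whether another review is ever solicited. So $N$ is a stopping time, and the transcript is a function of the signal, $\omega$ and $s_1,\dots,s_N$.

*(a)* Hold the signal $q+e$ and $\omega$ fixed. On $\{N=n\}$, the factor $\Gamma_h$ is the density ratio of $(s_1,\dots,s_n)$ between qualities $q-h$ and $q$. Summing over $n$ shows that the expectation of $Z\Gamma_h$ under $q$ equals that of $Z\mathbf 1\{N<\infty\}$ under $q-h$. The claim follows because $Z\ge0$.

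*(b)* By Cauchy–Schwarz, $f'$ is integrable. Since $f$ is integrable too, $\int f'=0$. The summands of $S$ are therefore i.i.d. with mean $0$ and variance $I$, and they are independent of $(Q,e,\omega)$. Wald's identities give $\mathbb E[S\mid Q]=0$ and $\mathbb E[S^2]=IR$. Hence $\mathbb E[\Psi^2]=J+IR$.

Both $vp$ and its derivative are integrable, so $\mathbb E[v\Psi]=\int vp'=-\int v'p=-\kappa$.

*(c)* As $h\downarrow0$, we have $(\Lambda_h-1)/h\to-\Psi$ almost surely. By Taylor's theorem and Assumption 1,
$$\Lambda_h-1\ \ge\ \log\Lambda_h\ \ge\ -h\Psi-\tfrac12Ch^2(N+1).$$
Also $\Lambda_h-1\ge-1$. Together these give
$$\frac{\Lambda_h-1}{h}\ \ge\ -|\Psi|-\min\Big\{\frac1h,\ \frac{Ch(N+1)}2\Big\}\ \ge\ -|\Psi|-\sqrt{C(N+1)/2}.$$
The last expression is square integrable, so its product with $Y$ is integrable. Since $Y\ge0$, Fatou's lemma gives $-\mathbb E[Y\Psi]\le c$. By (b), $\mathbb E[(Y-v)\Psi]\ge\kappa-c$. Cauchy–Schwarz gives the second inequality. ∎

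### A.2 Proof of Proposition 1

We may assume that $V$ is square integrable. Here $J=\sigma_p^{-2}$, $I=\sigma^{-2}$, and
$$\Lambda_h=\exp\big(-h\Psi-h^2(J+IN)/2\big).$$
Since $N$ is bounded, $|\Psi|$ is at most a fixed finite sum of absolute values of Gaussians. For $h\le1$, the ratio $|\Lambda_h-1|/h$ is at most a constant multiple of $e^{2|\Psi|}$, which is square integrable.

Boundedness of $N$ also makes the change of measure in Lemma 1(a) an equality. It therefore applies to the signed variable $V$, and the argument for (3) gives $\mathbb E[V\Lambda_h]\le\mathbb E[V]$. By dominated convergence, $\mathbb E[V\Psi]\ge0$.

Integration by parts gives $\mathbb E[(1+Q)\Psi]=-1$. So $\mathbb E[(V-1-Q)\Psi]\ge1$, and Cauchy–Schwarz proves the bound. The posterior variance after $R$ reviews equals the bound. ∎

### A.3 Proof of Theorem 2

Assume that $R$ and $D$ are finite. We condition on $Q=q$ and on $\xi$, and suppress $\xi$ in the notation. Write
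$$U(q)=\mathbb E_q[X],\qquad D(q)=\mathbb E_q[(V-v)^2],\qquad L(q)=v^2\,\mathbb E_q[1-\eta^{T-1}].$$
Then $\mathbb E[D(Q)]\le D$ and $\mathbb E[L(Q)]=L$. Let $G=\{q:U(q)>v(q)-\varepsilon\}$.

*Step 1: qualities in $G$.* On $\{T\ge t\}$, let $X_t=\eta^{T-t}V$. The author could follow her strategy for $t$ rounds and then start over if the paper is still unplaced. This is not profitable, so
$$\mathbb E_q[X_{t+1}\mathbf 1\{T>t\}]\ \ge\ U(q)\Pr\nolimits_q[T>t].\tag{6}$$
On $\{T>t\}$ we have $X_t-v=\eta(X_{t+1}-v)-\delta v$. Squaring and iterating gives
$$(X-v)^2=\eta^{2(T-1)}(V-v)^2+\sum_{1\le t<T}\eta^{2(t-1)}\Big(\delta^2v^2+2\eta\delta v\,(v-X_{t+1})\Big).$$
This also holds for $T=\infty$, when both sides equal $v^2$.

We may take expectations term by term, because $\sum_{t<T}\eta^{2(t-1)}X_{t+1}\le X/(\eta\delta)$. Moreover,
$$\sum_{t\ge1}\eta^{2(t-1)}\Pr\nolimits_q[T>t]\ \le\ \sum_{t\ge1}\eta^{t-1}\Pr\nolimits_q[T>t]=\frac{L(q)}{\delta v^2}.$$
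Using (6) and $v\ge1$, we obtain
$$\mathbb E_q[(X-v)^2]\le D(q)+(\delta+2\varepsilon)L(q)\qquad\text{for }q\in G.\tag{7}$$

*Step 2: qualities outside $G$.* With $d=\eta^{T-1}$,
$$\varepsilon\le v-U(q)=\mathbb E_q[d(v-V)]+v\,\mathbb E_q[1-d]\le\sqrt{D(q)}+L(q).$$
It follows that
$$\varepsilon^2\le D(q)+2\varepsilon L(q)\qquad\text{for }q\notin G.\tag{8}$$
Indeed, this is immediate if $L(q)\ge\varepsilon$, and otherwise it follows from $D(q)\ge(\varepsilon-L(q))^2$. Hence $\Pr[Q\notin G]\le(D+2\varepsilon L)/\varepsilon^2$.

*Step 3: a modified payoff.* Let $Y=X$ if $Q\in G$, and $Y=v-\varepsilon$ otherwise. Then $Y\ge0$, and its conditional mean is $\bar U(q)=\max\{U(q),v(q)-\varepsilon\}$. By (7) and (8),
$$\mathbb E[(Y-v)^2]\le D+(\delta+2\varepsilon)L.$$

For $q\in G$, Lemma 1(a) and the best-response property at $q-h$ give
$$\mathbb E_q[Y\Gamma_h]\le U(q-h)\le\bar U(q-h).$$
For $q\notin G$, Lemma 1(a) with $Z=1$ gives
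$$\mathbb E_q[Y\Gamma_h]\le v(q)-\varepsilon\le\bar U(q-h)+h.$$
Integrate against $p(q-h)\,dq$ and average over $\xi$. Since $\int|p(q-h)-p(q)|\,dq\to0$,
$$\mathbb E[Y\Lambda_h]\le\mathbb E[Y]+h\big(\Pr[Q\notin G]+o(1)\big).$$
Lemma 1(c) with $c=\Pr[Q\notin G]$ proves (4).

For (5), we may assume $D+\delta L\le\kappa^2/(IR)$, so that $D+L=O(1/R)$. Take $\varepsilon=R^{-1/3}$ in (4). Then $(D+2\varepsilon L)/\varepsilon^2=O(R^{-1/3})$ and $2\varepsilon L=O(R^{-4/3})$, which gives (5). ∎

### A.4 Proof of Theorem 3

#### The graded venue

Fix a large integer $n$. The venue first solicits $\lceil\sqrt n\rceil$ reviews. If their average is at least $-n^{-1/8}$, it solicits $n$ more, whose average we call $\bar s$. It then places the paper with label and prestige
$$V=1+\big(\mathbb E[Q\mid\text{all its reviews}]\big)^+,$$
where $V=1$ means the outside option.

Submitting earns at least $1$, so it is a best response for everyone. By the tower property, $V=1+\mathbb E[Q\mid V]$ on $\{V>1\}$. This is therefore an equilibrium, and $L=0$.

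For $q>0$, the probability of stopping after the first stage is at most $\exp(-n^{1/4}/(2\sigma^2))$. For $q<0$, it tends to $1$. So the review burden is $(\kappa+o(1))n$.

The choice $\pi=V-1$ minimizes $\mathbb E[(\pi-Q)^2]$ among nonnegative functions of the reviews. We may therefore bound $D$ using another rule: $\pi=\bar s^{\,+}$ after a second stage, and $\pi=0$ otherwise. Under this rule,
$$\mathbb E_q\big[(\pi-q)^2-(q^-)^2\big]\ \le\ \begin{cases}\sigma^2/n+q^2\exp\big(-n^{1/4}/(2\sigma^2)\big),&q>0,\\[2pt] (\sigma^2/n)\,\mathbb E\big[Z^2\mathbf 1\{Z>\sqrt n\,|q|/\sigma\}\big],&q<0,\end{cases}$$
where $Z$ is standard normal. By dominated convergence, $D\le(\kappa+o(1))\sigma^2/n$. Choosing $n$ to meet the budget $R$ gives
$$D\le(1+o(1))\kappa^2\sigma^2/R,\qquad L=0.\tag{9}$$

#### The ladder

*Step 1: target utilities.* Fix a small $\gamma>0$. For $q>-1$, let
$$\tilde U(q)=1+q-\frac{\gamma}{1+q}.$$
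Let $q_0\in(0,\gamma)$ solve $\tilde U(q_0)=1$. Set $U(q)=\tilde U(q)$ for $q\ge q_0$, and $U(q)=1$ otherwise. Then $U\ge1$, and $U\ge\tilde U$ on $(-1,\infty)$.

For each $u\ge q_0$ there is a venue with prestige $w=1+u$. Let $P=e^{-A(x)}$ be the probability that it accepts a paper of quality $u+x$. We will arrange that
$$w\le U(u+x)\big(\eta+\delta e^{A(x)}\big)\quad\text{for all }x,\text{ with equality at }x=0.\tag{10}$$
All estimates below are for $\gamma\to0$ and are uniform in $w\ge1$.

For $|x|\le\delta w/2$ and $\gamma\le1/8$, define
$$B(x)=\log\frac{w-\eta\tilde U(u+x)}{\delta\,\tilde U(u+x)} .$$
On this range, the inequality in (10) follows from $A(x)\ge B(x)$. Also on this range,
$$\tilde U\ge w/4,\qquad w-\eta\tilde U\ge\delta w/2,\qquad |\tilde U'|\le3/2,\qquad|\tilde U''|\le2/w .$$
Hence $|B''|\le C_1/w^2$, where $C_1$ depends only on $\eta$. Direct computation gives
$$B(0)=\log\Big(1+\frac{\gamma}{\delta(w^2-\gamma)}\Big)=\frac{(1+o(1))\gamma}{\delta w^2},$$
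$$-B'(0)=\frac{w\,\tilde U'(u)}{\tilde U(u)\,(w-\eta\tilde U(u))}=\frac{1+o(1)}{\delta w}.$$

*Step 2: the acceptance rule.* Venue $u$ accepts a paper if it passes two independent tests.

The first test solicits $n_0=\lceil\gamma^{-1/2}\rceil$ reviews and requires their average to be at least $u-\gamma^{1/8}w$. Its passing probability is $e^{-A_1(x)}$, where
$$A_1(x)=-\log\Phi\big(\sqrt{n_0}\,(x+\gamma^{1/8}w)/\sigma\big).$$
This function is convex because $\Phi$ is log-concave. Let $z=\sqrt{n_0}\,\gamma^{1/8}w/\sigma\ge\gamma^{-1/8}w/\sigma$. Then $A_1(0)\le e^{-z^2/2}$ and $|A_1'(0)|\le(\sqrt{n_0}/\sigma)e^{-z^2/2}$. Both bounds are $o(\gamma/w^2)$.

The second test has barriers $a,b>0$, defined by
$$a=A_1'(0)-B'(0),\qquad \log(1+a/b)=B(0)-A_1(0).$$
By the estimates above,
$$a=\frac{1+o(1)}{\delta w},\qquad b=\frac{(1+o(1))\,w}{\gamma}.\tag{11}$$
The venue solicits fresh reviews one at a time and forms the partial sums of $(s_i-u)/\sigma^2$. Using its own coins, it joins consecutive sums by independent Brownian bridges of variance rate $1/\sigma^2$. The law of these bridges does not depend on quality.

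The resulting process $W$ is a Brownian motion with drift $x/\sigma^2$ and variance rate $1/\sigma^2$. The paper passes if $W$ reaches $a$ before $-b$. If the exit time is $\tau$, the test uses $\lceil\tau\rceil$ reviews. At $x=0$, we have $\mathbb E[\tau]=\sigma^2ab$.

Since $e^{-2xW}$ is a martingale, the passing probability is $e^{ax}\sinh(bx)/\sinh((a+b)x)$, interpreted by continuity at $x=0$. Its negative logarithm is
$$A_2(x)=\log(1+a/b)-ax+g((a+b)x)-g(bx),\qquad g(y)=\log\frac{\sinh y}{y}.$$
So $A=A_1+A_2$ satisfies $A(0)=B(0)$ and $A'(0)=B'(0)$. This gives equality in (10) at $x=0$.

*Step 3: verifying (10).* The function $g$ is even and strictly convex, and $g'(y)/y\to1/3$ as $y\to0$. So there is an absolute constant $c_0>0$ with $g'(y)\ge c_0\min\{y,1\}$ for all $y\ge0$. Put $c_1=\min\{\delta/2,\ c_0/C_1\}$ and $r=|x|/w$. We take $\gamma$ small and distinguish three cases.

*Case $|x|\le c_1w$.* By convexity of $A_1$ and $g$, and by (11),
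$$A(x)-A(0)-A'(0)x\ \ge\ a|x|\,g'(b|x|)\ \ge\ \frac{c_0r}{2}\min\Big\{\frac r{2\gamma},1\Big\}\ \ge\ \frac{C_1r^2}{2}.$$
The last step uses $r\le c_0/C_1$ and $\gamma\le c_0/(2C_1)$. By Taylor's theorem, $B(x)-B(0)-B'(0)x\le C_1r^2/2$. Hence $A(x)\ge B(x)$.

*Case $x>c_1w$.* Here $U(u+x)\ge w+c_1w-\gamma\ge w$. Since $A\ge0$, (10) holds.

*Case $x<-c_1w$.* Once $\gamma^{1/8}\le c_1/2$, the Gaussian tail bound gives
$$A(x)\ge A_1(x)\ge \frac{n_0c_1^2w^2}{8\sigma^2}.$$
For small $\gamma$, this is at least $\log(w/\delta)$ for all $w\ge1$. Since $U\ge1$, (10) holds.

*Step 4: equilibrium.* With $q=u+x$, inequality (10) is equivalent to
$$Pw+(1-P)\,\eta\,U(q)\le U(q).$$
The outside option gives $1\le U(q)$. By induction on $t$, no strategy earns more than $U(q)$ from placements in the first $t$ rounds. By monotone convergence, no strategy earns more than $U(q)$ overall.

An author with $q\ge q_0$ attains $U(q)$ by submitting to venue $q$ until acceptance. An author with $q<q_0$ attains it by taking the outside option. Venue $u$ then publishes only papers of quality $u$, so its prestige is indeed $1+u$.

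*Step 5: costs.* Errors arise only for $0<q<q_0$, so $D=\int_0^{q_0}q^2p(q)\,dq=O(\gamma^3)$.

For $q\ge q_0$, the conditional delay loss is $v^2(1-U(q)/v)=\gamma$. Other papers are not delayed, so $L\le\kappa\gamma$.

A paper with $q\ge q_0$ is submitted $e^{B(0)}=1+o(1)$ times in expectation. Each submission uses at most $n_0+\sigma^2ab+1=(1+o(1))\sigma^2/(\delta\gamma)$ reviews in expectation. By Wald's identity, the review burden is at most $(1+o(1))\kappa\sigma^2/(\delta\gamma)$. Choosing $\gamma$ to meet the budget $R$ gives
$$D=O(R^{-3}),\qquad \delta L\le(1+o(1))\kappa^2\sigma^2/R.\tag{12}$$

#### Combining the two systems

Use $\xi$ to assign a fraction $\alpha$ of the papers to the ladder and the rest to the graded venue. Apart from the outside option, the two groups have separate labels. Both groups have prior $p$, so this is an equilibrium of a memoryless system. Averaging (9) and (12) proves part (a).

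For part (b), require a paper rejected in round $t$ to wait until round $t+k$ for any placement. This replaces $\eta$ by $\eta^k$ throughout the construction of the ladder. Then (12) becomes
$$D=O(R^{-3}),\qquad(1-\eta^k)L\le(1+o(1))\kappa^2\sigma^2/R$$
for each fixed $k$. Letting $k$ grow sufficiently slowly with $R$, and mixing as before, proves part (b). ∎

### A.5 Proof of Proposition 2

Let $\Delta=D+L$. We may assume
$$\Delta\le\min\Big\{1,\ \frac{\kappa^2}{16J},\ \frac{\Pr[Q\ge1]}2\Big\},$$
since otherwise the claim holds for large $R$. An unsubmitted paper with $Q\ge1$ has squared error at least $1$. So a fraction at least $\Pr[Q\ge1]/2$ of all papers is submitted, and $m\le\bar m:=2R/\Pr[Q\ge1]$.

By (2), (3), Lemma 1 and Cauchy–Schwarz,
$$\kappa\le\mathbb E[(X-v)\Psi]\le\mathbb E[XS]+\sqrt{J\Delta}\le\mathbb E[XS]+\kappa/4.\tag{13}$$

Condition on the quality of a submitted paper and on its chosen venue, with prestige $w$ and acceptance probability $P$. The author's utility is $U=wP/(\delta+\eta P)$. Let $M$ be the conditional mean of $XS$. Let $S_1\sim\mathcal N(0,m/\sigma^2)$ be the first round's contribution to $S$, and put
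$$\lambda=\mathbb E[S_1\mathbf 1\{\text{accept}\}]=\mathbb E[-S_1\mathbf 1\{\text{reject}\}].$$
Conditioning on the first decision gives $M=w\lambda+\eta\big(-\lambda U+(1-P)M\big)$. Hence
$$M=\frac{\delta w\lambda}{(\delta+\eta P)^2}.$$

For a standard normal $Z$ and $z\ge0$, we have $Z\le z+(Z-z)^+$ and $\mathbb E[(Z-z)^+]\le\varphi(z)$. Therefore $\lambda\le(\sqrt m/\sigma)\big(z(1-P)+\varphi(z)\big)$. Since $1-U/w=\delta(1-P)/(\delta+\eta P)$,
$$M\le\frac{\sqrt m}{\sigma\delta}\Big(z\,w\,(1-U/w)+\varphi(z)\,w\Big).$$

Now $w\le2v+(w-v)^2$, because $v\ge1$. The conditional delay loss is $v^2(1-U/w)$. Integrating over submitted papers, $w(1-U/w)$ therefore contributes at most $2\Delta$, and $w$ contributes at most $2\mathbb E[v]+1$. Unsubmitted papers have $S=0$. Taking $z=\sqrt{2\log\bar m}$ gives
$$\mathbb E[XS]\le\frac{2\sqrt{2\bar m\log\bar m}}{\sigma\delta}\,\Delta+\frac{2\mathbb E[v]+1}{\sigma\delta\sqrt{\bar m}} .$$
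For large $R$, the last term is at most $\kappa/4$. By (13),
$$\Delta\ge\frac{\kappa\sigma\delta}{4\sqrt{2\bar m\log\bar m}}.$$
Since $\bar m$ is a constant multiple of $R$, the proposition follows. ∎
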